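\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}

\begin{document}

\title{A Short Proof that Nash Equilibria of the\\
Network Creation Game are Trees for $\alpha\geq 4n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Each of the $n$ players of the network creation game pays $\alpha$ for every
  edge it builds, plus the sum of its distances to the other players.
  Mamageishvili, Mihal\'ak and M\"uller proved that all Nash equilibria are
  trees when $\alpha\geq 65n$, and later work extended this to $\alpha>2n$. We
  give a short, self-contained proof for $\alpha\geq 4n$. It uses the strategy
  changes with which Bil\`o and Lenzner obtained the range $\alpha>4n-13$, but
  dispenses with their analysis of min cycles and critical pairs, and needs no
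  estimate of the average degree. The main step is a single inequality between
  distances, read off an arbitrary breadth-first-search tree.
\end{abstract}

\section{Introduction}

The network creation game of Fabrikant et al.\,\cite{FLMPS} describes a network
that is built by its own users, without coordination. The players are the
vertices $V=\{1,\ldots,n\}$. Player $v$ selects a set $s_v$ of edges incident
with $v$ and pays $\alpha>0$ for each of them. The selected edges form an
undirected graph $G$ that everybody may use, and the cost of $v$ is
\[
  c_v(s)=\alpha\cdot|s_v|+\sum_{x\in V} d(v,x),
\]
where $d$ is the distance in $G$ (infinite between different components). The
strategies form a \emph{Nash equilibrium} if no player can lower its cost by
changing only its own set. We then apply the same name to $G$.

The \emph{price of anarchy} is the largest ratio between the total cost of the
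players in an equilibrium and the least possible total cost. For fixed
$\varepsilon>0$, it is bounded when $\alpha<n^{1-\varepsilon}$ \cite{DHMZ} and
when $\alpha>(1+\varepsilon)n$ \cite{AM19}, but it is not bounded over all
$\alpha$ \cite{ABGL}. For equilibria that are trees the ratio is at most $5$
\cite{FLMPS}, which is one reason to ask when an equilibrium can contain a
cycle.

The \emph{tree conjecture} says that it cannot if $\alpha>n$. Equilibria with a
cycle do exist for $\alpha=n-3$ and infinitely many $n$ \cite{MMM}. Albers et
al.\,\cite{AEEMR} excluded cycles for $\alpha\geq 12n\lceil\log_2 n\rceil$. By
bounding the average degree of a biconnected or 2-edge-connected component from
both sides, Mihal\'ak and Schlegel \cite{MS} reached $\alpha>273n$,
Mamageishvili, Mihal\'ak and M\"uller \cite{MMM} reached $\alpha\geq 65n$, and
\`Alvarez and Messegu\'e \cite{AM17} reached $\alpha>17n$. Bil\`o and Lenzner
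\cite{BL} found a more direct argument for $\alpha>4n-13$ and $n\geq4$. With
longer case analyses, Dippel and Vetta obtained $\alpha>3n-3$ \cite{DV21} and
then $\alpha>2n$ \cite{DV24}.

The proof in \cite{BL} is the simplest earlier one that we know, and the closest
to ours. It ends by combining two strategy changes of a player $v$, who buys two
edges that are not bridges, with one change of a second player $u$. Eight lemmas
prepare this step. They exclude cycles of length three and four, introduce
critical and strong critical pairs, show that every edge other than a bridge
lies on an isometric cycle (a \emph{min cycle}), and show that every vertex of
such a cycle buys exactly one of its edges. The player $u$ is then located where
a min cycle leaves a branch of a specially chosen shortest-path tree rooted
at~$v$.

In this paper we prove that every Nash equilibrium is a tree for
$\alpha\geq 4n$. This contains the main theorem of \cite{MMM} and its
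coalitional variant. It does not improve the bounds of \cite{BL,DV21,DV24}; the
contribution is the simpler proof. From \cite{BL} we keep the three strategy
changes and the division into two cases, according to whether a player such as
$v$ exists. The new observation is that the structural preparation is
unnecessary. One may take any shortest-path tree and essentially any edge that
leaves the branch, and it does not matter which end of that edge buys it. The
two changes of $v$ are then compared in one inequality, which has to be checked
only at the neighbors of $v$. No earlier result is used without proof.

\section{Preliminaries}

Throughout, $G$ is a Nash equilibrium, and $U(v)=\sum_{x\in V}d(v,x)$ is the
\emph{usage cost} of $v$. The graph $G$ is connected, since a player can always
make its cost finite by buying all its incident edges. Every edge has exactly
one buyer, since a second buyer could drop it and save $\alpha$. We call an edge
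\emph{cyclic} if it lies on a cycle, that is, if it is not a bridge.

Suppose that $v$ switches to a strategy with at most $|s_v|-k$ edges, and let
$d'(x)$ be its new distance to $x$. As $v$ cannot gain by this,
\begin{equation}
  \label{eq:nash}
  k\alpha+U(v)\leq\sum_{x\in V}d'(x).
\end{equation}
We use this with $k=0$ and $k=1$. The new strategy may contain an edge that is
already present in $G$; this does not affect (\ref{eq:nash}).

For example, if the buyer of an edge on a cycle of length $c$ deletes that edge,
it can use the rest of the cycle instead, and each of its distances grows by at
most $c-2$. So, as noted in \cite{MMM}, a cycle of length $c$ forces
\begin{equation}
  \label{eq:delete}
  \alpha\leq(c-2)n.
\end{equation}

\section{Bounds on $\alpha$ in the presence of a cycle}

We begin with a player $v$ who buys two cyclic edges. It can trade one of them,
or both, for an edge to a vertex $u$. We choose $u$ so that $U(u)<U(v)+n$ and so
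that, on average over the two trades, $v$ ends up at most one step farther from
each vertex than $u$ was. Detours through edges that leave a subtree, as used
below, also appear in \cite[Propositions~1 and~2]{AM19} and
\cite[Claim~2.8]{DV21}.

\begin{lemma}
  \label{lem:two}
  If some player of a Nash equilibrium buys two cyclic edges, then $\alpha<4n$.
\end{lemma}

\begin{proof}
  Let $v$ buy the cyclic edges $vv_1$ and $vv_2$. Take a breadth-first-search
  tree $T$ rooted at $v$; it contains all edges at $v$. For $i=1,2$, let $T_i$
  be the subtree rooted at $v_i$. Since $vv_i$ is not a bridge, we can choose an
  edge $f_i\notin T$ with exactly one end in $T_i$. If some edge joins $T_1$ to
  $T_2$, we take it as both $f_1$ and $f_2$. Let $u_i$ be the buyer of $f_i$. By
  symmetry, assume $d(v,u_1)\geq d(v,u_2)$, and put $u=u_1$ and $h=d(v,u)$. Then
  $u\neq v$, and all ends of $f_1$ and $f_2$ have depth at most $h+1$ in $T$.

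  If $u$ replaces $f_1$ by $uv$, the tree $T$ stays intact, so $u$ reaches every
  $x\neq u$ in at most $1+d(v,x)$ steps. By (\ref{eq:nash}),
  \begin{equation}
    \label{eq:u}
    U(u)<U(v)+n.
  \end{equation}

  Let $d'(x)$ be the distance from $v$ to $x$ after $v$ replaces $vv_1$ by $vu$
  in $G$. Let $d''(x)$ be this distance after $v$ instead replaces both $vv_1$
  and $vv_2$ by $vu$. We first check that
  \begin{equation}
    \label{eq:neighbor}
    d'(w)+d''(w)\leq 2h+4\qquad\text{for every neighbor $w$ of $v$ in $G$.}
  \end{equation}
  \begin{itemize}
    \item If $w\notin\{v_1,v_2\}$, both terms equal $1$.
    \item If $w=v_1$, both terms are at most $h+2$: step from $v$ to $u$, cross
      $f_1$ unless $u$ already lies in $T_1$, and climb at most $h$ tree edges
      to $v_1$.
    \item If $w=v_2$, then $d'(w)=1$ and $d''(w)\leq 2h+2$. Indeed, if
      $f_2=f_1$, the previous argument applied to $T_2$ gives $d''(w)\leq h+2$.
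      Otherwise $f_2$ has an end outside $T_1\cup T_2$. The tree path from $v$
      to this end avoids both deleted edges and has length at most $h+1$. Follow
      it, cross $f_2$, and climb at most $h$ tree edges to $v_2$.
  \end{itemize}
  It follows that
  \begin{equation}
    \label{eq:key}
    d'(x)+d''(x)\leq 2d(u,x)+2\qquad\text{for every $x\in V$.}
  \end{equation}
  This is trivial for $x=v$. For $x\neq v$, take a shortest path from $u$ to $x$
  in $G$. If it avoids $v$, it survives both changes, and each term on the left
  is at most $1+d(u,x)$. Otherwise it reaches $v$ after $h$ steps and continues
  to a neighbor $w$ of $v$. Its remaining $d(u,x)-h-1$ edges survive both
  changes, so by (\ref{eq:neighbor}) the left side is at most
  $2h+4+2(d(u,x)-h-1)=2d(u,x)+2$.

  Now add the inequalities (\ref{eq:nash}) for the two changes of $v$, with
  $k=0$ and $k=1$, and apply (\ref{eq:key}) and (\ref{eq:u}):
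  \[
    \alpha+2U(v)\;\leq\;\sum_{x\in V}\bigl(d'(x)+d''(x)\bigr)
    \;\leq\;2U(u)+2n\;<\;2U(v)+4n.
  \]
  Hence $\alpha<4n$.
\end{proof}

In the remaining case the cycles are disjoint, and a known argument applies. The
swap below is that of \cite[Proposition~1]{MMM} and \cite[Lemma~4]{BL}, and we
perform it next to a smallest part, as in \cite[Lemma~3.4]{DV21}.

\begin{lemma}
  \label{lem:one}
  If a Nash equilibrium contains a cycle and no player buys two cyclic edges,
  then $\alpha\leq 3n$.
\end{lemma}

\begin{proof}
  Let $H$ be the graph formed by the cyclic edges and their ends. Its minimum
  degree is at least $2$, and by assumption it has no more edges than vertices.
  So every vertex of $H$ has degree exactly $2$ in $H$ and buys exactly one edge
  of $H$. A component of $H$ is therefore a cycle $a_0,a_1,\ldots,a_{c-1}$ in
  which $a_i$ buys $a_ia_{i+1}$ (indices modulo $c$), and all other edges of $G$
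  that meet this cycle are bridges. Removing the edges of the cycle thus splits
  $G$ into $c$ components, with vertex sets $V_i\ni a_i$. Rotate the indices so
  that $V_1$ is a smallest one.

  Suppose that $c\geq 6$, and let $a_0$ replace $a_0a_1$ by $a_0a_2$. Its
  distances to the vertices of $V_1$ grow by $1$, those to the vertices of
  $V_2\cup V_3$ drop by $1$, and no other distance from $a_0$ grows. Its cost
  changes by at most $|V_1|-|V_2|-|V_3|<0$, which is impossible in an
  equilibrium. Hence $c\leq 5$, and (\ref{eq:delete}) gives $\alpha\leq 3n$.
\end{proof}

By Lemmas~\ref{lem:two} and~\ref{lem:one}, an equilibrium with a cycle has
$\alpha<4n$. Since equilibria are connected, we have proved the main result.

\begin{theorem}
  \label{thm:main}
  If $\alpha\geq 4n$, and in particular if $\alpha\geq 65n$, then all Nash
  equilibria of the network creation game with $n$ players are trees.
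\end{theorem}

A \emph{2-coalitional Nash equilibrium} is a Nash equilibrium in which, in
addition, no two players can jointly lower the sum of their costs.
Theorem~\ref{thm:main} applies to these as well, and so also covers the
coalitional result stated in \cite{MMM} for $\alpha\geq 41n$.

\begin{theorem}
  If $\alpha\geq 4n$, then all 2-coalitional Nash equilibria are trees.
\end{theorem}

\end{document}
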